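# An Elementary Proof of the Kuhn-Tucker Conditions for Generalized Bilevel Programming Problems with Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized bilevel programming problem (GBLP) has a variational inequality at its lower level. Ye, Zhu and Zhu derived Kuhn-Tucker conditions for it by nonsmooth analysis. They assumed smooth objective and constraint functions, a Mangasarian-Fromovitz condition, inactive abstract constraints, and an error bound given by a gap or value function (with a Hölder condition on the objective for square root bounds). We prove their three sets of conditions together, by applying Gordan's theorem twice. No sensitivity theorem or multiplier rule is used. For the standard gap function we keep a compactness hypothesis which their proof uses but their statement omits. An example shows that the statement is false without it.

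**Key words:** Generalized bilevel programming, error bound, exact penalty, Kuhn-Tucker conditions, theorem of the alternative.

**AMS(MOS) subject classification:** 49K99, 90C33, 90C46

## 1 Introduction

We study the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x),$$

where

$$U(x)=\{y\in Y: c(x,y)\le 0\},\qquad S(x)=\{y\in U(x):\langle F(x,y),y-z\rangle\le 0\ \ \forall z\in U(x)\}.$$

The sets $X\subset R^n$ and $Y\subset R^m$ are closed. The maps $f,F,c$ are continuous on $R^{n+m}$, with values in $R$, $R^m$ and $R^d$. A leader chooses $x$, and then the most favorable of the follower's responses $y\in S(x)$. In the *classical* bilevel problem, $S(x)$ is instead the set of minimizers of a function $g(x,\cdot)$ on $U(x)$, and $V(x)$ denotes the optimal value.

Write $w=(x,y)$, $\mathrm{Gr}U=\{w:x\in X,\ y\in U(x)\}$ and $d_S(w)=\mathrm{dist}(y,S(x))$. Ye, Zhu and Zhu [8] (see [9] for the journal version) bound $d_S$ by functions of the form

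$$r(w)=\sup_{z\in U(x)}\varphi(w,z).\tag{1}$$

They use three choices, in which $\alpha>0$ and $M$ is symmetric positive definite:

| $r$ | $\varphi(w,z)$ |
|---|---|
| standard gap $G_0$ | $\langle F(w),y-z\rangle$ |
| differentiable gap $G_\alpha$ | $\langle F(w),y-z\rangle-\frac1{2\alpha}\langle y-z,M(y-z)\rangle$ |
| $g-V$ (classical problem) | $g(x,y)-g(x,z)$ |

Their main result is that such an error bound is an exact penalty and, under smoothness and a constraint qualification, yields Kuhn-Tucker conditions in terms of the problem data [8, Theorems 5.2–5.4].

The penalty step is short. The rest of their proof depends on two substantial theorems of Clarke. One gives the Lipschitz continuity of a marginal function and estimates its generalized gradient [2, Theorem 6.5.2 and Corollary 1]. The other is the multiplier rule for calm Lipschitz programs [2, Proposition 6.4.4]. Later treatments of the value function formulation, such as [1, 6, 7], refine these tools but still combine a sensitivity theorem with a nonsmooth multiplier rule.

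We use neither. We move the solution $w^*$ to $w^*+tu$, choose a maximizer $z$ in (1) there, and step back to $(w^*,z-th)$. This last point cannot violate the lower level optimality of $y^*$. Gordan's theorem in the variable $h$ then gives the lower level multipliers, and Gordan's theorem in $u$ gives the others. Even the continuity of $r$ need not be proved.

The closest earlier work is the Fritz John theorem of Jongen, Rückmann and Stein [4] for generalized semi-infinite programs. The scheme of applying a theorem of the alternative to a compact set of Lagrangian gradients comes from there. Their theorem assumes $C^1$ data and compact, upper semicontinuous index sets, whereas [8] allows unbounded $U(x)$ and, for $G_\alpha$, a merely Lipschitz $F$. We do not invoke it. Moving a perturbed solution back to the unperturbed problem is familiar from sensitivity analysis (cf. [3]). The penalty argument condenses the one in [8] (cf. [2, Proposition 2.4.3] and [5, Lemma 3.4]). Our contribution is to show that these elementary devices give the whole result directly.

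Section 2 gives the exact penalty, and Section 3 the Kuhn-Tucker conditions for (1). Section 4 reads off the three theorems of [8]. Section 5 shows that the first of them needs the compactness hypothesis.

## 2 Exact penalty representation

Throughout, $w^*=(x^*,y^*)$ is a local solution of GBLP or of the classical problem. In this section $r$ need not have the form (1).

**Definition 2.1** [Error Bound Condition] Condition (E) holds with exponent $q\in\{1,2\}$ if there are a neighborhood $N$ of $w^*$ and constants $\delta,L>0$ such that

$$d_S(w)^q\le\delta\, r(w)<\infty\qquad\forall w\in \mathrm{Gr}U\cap N,\tag{2}$$

$$f(x,y)\ge f(x,p)-L\|y-p\|^q\qquad\text{whenever }(x,y),(x,p)\in \mathrm{Gr}U\cap N,\ p\in S(x).\tag{3}$$

These are the two alternatives of [8]. For $q=1$, $r$ is an error bound, and (3) is automatic when $f$ is $C^1$. For $q=2$, $\sqrt r$ is an error bound, and (3) is upper Hölder continuity with exponent 2. We take the neighborhoods in [8, Definition 2.2] to have uniform size, as the proof of [8, Theorem 2.3] does.

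**Proposition 2.1** *Assume (E) and put $\mu=L\delta$. Then $f(w)+\mu r(w)\ge f(w^*)$ for all $w\in\mathrm{Gr}U$ near $w^*$.*

**Proof.** Choose $\rho>0$ so that the ball of radius $2\rho$ about $w^*$ lies in $N$ and $w^*$ is optimal in that ball. Let $w\in\mathrm{Gr}U$ be so close to $w^*$ that $\|w-w^*\|<\rho$ and $f(w)+L\rho^q\ge f(w^*)$. Then

$$f(w)+L\|y-p\|^q\ge f(w^*)\qquad\forall p\in S(x).\tag{4}$$

Indeed, this is clear if $\|y-p\|\ge\rho$. Otherwise it follows from (3) and $f(x,p)\ge f(w^*)$. Take the infimum over $p$ and use (2). ■

**Remark 2.1** This gives the partial calmness statements [8, Theorems 2.1–2.3]. If $w^*$ is a global solution and (E) holds with $q=1$ and $N=R^{n+m}$, then (4) holds on all of $\mathrm{Gr}U$. Hence $f+\mu' r\ge f(w^*)+(\mu'-L\delta)r$ there. If also $r$ vanishes on $\mathrm{Gr}U$ exactly where $y\in S(x)$, then for $\mu'>L\delta$ the minimizers of $f+\mu' r$ on $\mathrm{Gr}U$ are exactly the global solutions. This is [8, Theorems 3.1 and 3.2].

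## 3 Necessary conditions for optimality

Let $r$ be given by (1), with $\varphi$ continuous. From the table we use only that

$$\varphi(w^*,y^*)=0,\qquad \varphi(w^*,z)\le 0\quad\forall z\in U(x^*).\tag{5}$$

The set of maximizers in (1) at $w^*$ is therefore

$$\Sigma=\{z\in U(x^*):\varphi(w^*,z)=0\},$$

and $y^*\in\Sigma$. As in [8, Section 5], we assume from now on that the abstract constraints are inactive: $w^*\in\mathrm{int}(X\times Y)$ and $\Sigma\subset\mathrm{int}\,Y$. The other hypotheses are the following.

**(D)** $f$ and $c$ are $C^1$. The function $\varphi$ is strictly differentiable at each point of $\{w^*\}\times\Sigma$, and its gradient is continuous on that set.

**(Q)** If $z\in\Sigma$, $\pi\ge0$, $\langle\pi,c(x^*,z)\rangle=0$ and $\nabla_yc(x^*,z)^\top\pi=0$, then $\pi=0$.

**(C)** There is a compact set $Z$ such that, for all $w\in\mathrm{Gr}U$ near $w^*$, the supremum in (1) is attained at a point of $Z$.

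Strict differentiability at $\bar p$ means that $\varphi(p)-\varphi(p')=\langle\nabla\varphi(\bar p),p-p'\rangle+o(\|p-p'\|)$ as $p,p'\to\bar p$. Thus (D) holds for $C^1$ data.

Condition (Q) is the assumption $M^0(\Sigma)=\{0\}$ of [8]. The further assumption $M^0(x^*,y^*)=\{0\}$ made there follows from it.

Condition (C) follows from Clarke's Hypothesis 6.5.1 for the marginal function $-r$ (restated in [7, Definition 11]), since $-r\le0=-r(w^*)$ on $\mathrm{Gr}U$. That hypothesis belongs to the sensitivity theorem quoted in [8].

Our only tool is the following classical fact.

**Lemma 3.1** [Gordan] *Let $A\subset R^l$ be compact. Suppose that for every $u\in R^l$ some $v\in A$ satisfies $\langle v,u\rangle\ge0$. Then $0\in\mathrm{co}\,A$.*

**Proof.** Let $v_0$ be the point of least norm in the nonempty compact convex set $\mathrm{co}\,A$. Then $\langle v,v_0\rangle\ge\|v_0\|^2$ for all $v\in A$. Taking $u=-v_0$ gives $v_0=0$. ■

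**Theorem 3.1** *Let $w^*$ be a local solution, with inactive abstract constraints as above. Assume (E), (D), (Q) and (C), and put $\mu=L\delta$. Then there exist $s\in R^d$ and finitely many $y_i\in\Sigma$, $\pi_i\in R^d$, $\lambda_i\ge0$, with $\sum_i\lambda_i=1$, such that*

$$0=\nabla f(w^*)+\nabla c(w^*)^\top s+\mu\sum_i\lambda_i\big\{\nabla_w\varphi(w^*,y_i)-(\nabla_xc(x^*,y_i)^\top\pi_i,\,0)\big\},\tag{6}$$

$$0=-\nabla_z\varphi(w^*,y_i)+\nabla_yc(x^*,y_i)^\top\pi_i,\tag{7}$$

$$s\ge0,\quad\langle s,c(w^*)\rangle=0,\qquad\pi_i\ge0,\quad\langle\pi_i,c(x^*,y_i)\rangle=0.\tag{8}$$

**Proof.** Define $a=(a_0,\dots,a_d)$ by

$$a_0(w,z)=\frac{f(w)-f(w^*)}{\mu}+\varphi(w,z),\qquad a_j(w,z)=-c_j(x,z)\quad(1\le j\le d).$$

Let $P$ be the compact set of pairs $(z,\eta)\in(\Sigma\cap Z)\times R^{d+1}$ such that

$$\eta\ge0,\qquad\sum_j\eta_j=1,\qquad\langle\eta,a(w^*,z)\rangle=0,\qquad\nabla_za(w^*,z)^\top\eta=0.$$

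We shall apply Lemma 3.1 to the compact set

$$A=\{\nabla c_j(w^*):c_j(w^*)=0\}\ \cup\ \{\nabla_wa(w^*,z)^\top\eta:(z,\eta)\in P\}.$$

Fix $u\in R^{n+m}$. We need $v\in A$ with $\langle v,u\rangle\ge0$, so we may suppose that $\langle\nabla c_j(w^*),u\rangle<0$ whenever $c_j(w^*)=0$.

*1. A step forward.* For large $k$ the point $w_k=w^*+u/k$ lies in $\mathrm{Gr}U$. Let $z_k\in Z$ attain the supremum in (1) at $w_k$. By Proposition 2.1,

$$a(w_k,z_k)\ge0.$$

Along a subsequence, $z_k\to z\in Y\cap Z$. Then $a(w^*,z)\ge0$, so $z\in\Sigma$ by (5). Put

$$J=\{j:a_j(w^*,z)=0\},\qquad b_j=\langle\nabla_wa_j(w^*,z),u\rangle,\qquad e_j=\nabla_za_j(w^*,z).$$

*2. A step back.* No $h\in R^m$ satisfies $b_j+\langle e_j,h\rangle<0$ for all $j\in J$. For such an $h$, strict differentiability would give

$$a_j(w^*,z_k-h/k)=a_j(w_k,z_k)-\frac{b_j+\langle e_j,h\rangle}{k}+o(1/k)>0$$

for $j\in J$ and large $k$. For $j\notin J$ the left side is positive by continuity. Since $z\in\mathrm{int}\,Y$, the point $z_k-h/k$ would lie in $U(x^*)$ and make $\varphi(w^*,\cdot)$ positive, contrary to (5).

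*3. The lower level multipliers.* Lemma 3.1 now applies to the finite set

$$\{(b_j,e_j):j\in J\}\cup\{(-1,0)\}\subset R\times R^m.$$

Indeed, given a direction $(\tau,h)$, use $(-1,0)$ if $\tau\le0$, and apply Step 2 to $h/\tau$ if $\tau>0$. Hence

$$\sum_{j\in J}\eta_j(b_j,e_j)=(\theta,0)$$

for some $\eta_j,\theta\ge0$, not all zero. Here $\eta\ne0$, since $\eta=0$ would force $\theta=0$. Set $\eta_j=0$ for $j\notin J$ and normalize $\eta$. Then $(z,\eta)\in P$, and $v=\nabla_wa(w^*,z)^\top\eta\in A$ satisfies $\langle v,u\rangle=\sum_j\eta_jb_j\ge0$, as required.

*4. The upper level multipliers.* Since $u$ was arbitrary, Lemma 3.1 gives

$$0=\nabla c(w^*)^\top s+\sum_i\lambda_i\nabla_wa(w^*,y_i)^\top\eta^i,\tag{9}$$

where $(y_i,\eta^i)\in P$, $(s,\lambda)\ge0$, $(s,\lambda)\ne0$ and $\langle s,c(w^*)\rangle=0$. Condition (Q) at $y^*$ rules out $\lambda=0$, and (Q) at $y_i$ rules out $\eta^i_0=0$.

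Rescale each $\eta^i$ to the form $(1,\pi_i)$, absorbing the factor into $\lambda_i$. Then rescale $(s,\lambda)$ so that $\sum_i\lambda_i=1$. Multiplying (9) by $\mu$ and writing $s$ for $\mu s$ gives (6). Equation (7) and the conditions on $\pi_i$ in (8) come from the definition of $P$. ■

**Remark 3.1** We have bypassed the intermediate result [8, Theorem 5.1], in which $f,r,c$ are locally Lipschitz, $r(w^*)=0$, and the penalized problem is calm. With $\partial c^\top s$ read as $\sum_js_j\partial c_j$, it too follows from Lemma 3.1.

Let $j$ range over the active indices and $0$, with $c_0\equiv0$. Calmness gives $\nu>0$ such that $f+\mu r+\nu\max_jc_j\ge f(w^*)$ near $w^*$. Given $u$, some $j$ attains this maximum at $w^*+u/k$ for infinitely many $k$. Clarke's directional derivatives at $(w^*;u)$ therefore satisfy $f^\circ+\mu r^\circ+\nu c_j^\circ\ge0$. They are the support functions of the generalized gradients, so Lemma 3.1 applies to $\bigcup_j(\partial f+\mu\partial r+\nu\partial c_j)(w^*)$. As generalized gradients are convex,

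$$0\in\partial f(w^*)+\mu\partial r(w^*)+\sum_{j=1}^d s_j\partial c_j(w^*),\qquad s\ge0,\quad\langle s,c(w^*)\rangle=0.$$

The assertion $s\neq0$ printed in [8] is a slip, since $s=0$ when no constraint is active.

## 4 Conditions for the three error bounds

The next three results are Theorems 5.2, 5.3 and 5.4 of [8], with one summation index in place of two. In each, $w^*$ is a local solution and the abstract constraints are inactive.

**1. Standard gap bound**

**Corollary 4.1** *Let $f,F,c$ be $C^1$. Assume (E), (Q) and (C) for $r=G_0$. Then there exist $\mu>0$, $s$, and finitely many $y_i\in\Sigma$, $\pi_i$, $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, satisfying (8) and*

$$\begin{aligned}
0&=\nabla_xf(w^*)+\nabla_xc(w^*)^\top s+\mu\sum_i\lambda_i\{\nabla_xF(w^*)^\top(y^*-y_i)-\nabla_xc(x^*,y_i)^\top\pi_i\},\\
0&=\nabla_yf(w^*)+\nabla_yc(w^*)^\top s+\mu\sum_i\lambda_i\{\nabla_yF(w^*)^\top(y^*-y_i)+F(w^*)\},\\
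0&=F(w^*)+\nabla_yc(x^*,y_i)^\top\pi_i.
\end{aligned}$$

**Proof.** Substitute $\varphi=\langle F(w),y-z\rangle$ in (6) and (7). ■

**2. Differentiable gap bound**

**Corollary 4.2** *Let $f,c$ be $C^1$ and let $F$ be Lipschitz near $w^*$. Assume (E) for $r=G_\alpha$, and (Q) at $z=y^*$. Then there exist $\mu>0$ and $s,\pi\ge0$, with $\langle s,c(w^*)\rangle=\langle\pi,c(w^*)\rangle=0$, such that*

$$\begin{aligned}
0&=\nabla_xf(w^*)+\nabla_xc(w^*)^\top s-\mu\nabla_xc(w^*)^\top\pi,\\
0&=\nabla_yf(w^*)+\nabla_yc(w^*)^\top s+\mu F(w^*),\\
0&=F(w^*)+\nabla_yc(w^*)^\top\pi.
\end{aligned}$$

**Proof.** Since $y^*\in S(x^*)$ and $M$ is positive definite, $\Sigma=\{y^*\}$. Let $\sigma$ be the least eigenvalue of $M$. For $w\in\mathrm{Gr}U$, the closed set $\{z\in U(x):\varphi(w,z)\ge0\}$ contains $y$ and lies within distance $2\alpha\|F(w)\|/\sigma$ of it. This gives (C).

The function $\varphi$ differs from a polynomial by $\langle F(w)-F(w^*),y-z\rangle$. On the $\epsilon$-ball about $(w^*,y^*)$ this term has Lipschitz constant $O(\epsilon)$. Thus (D) holds, with $\nabla_w\varphi=(0,F(w^*))$ and $\nabla_z\varphi=-F(w^*)$ at $(w^*,y^*)$. Apply Theorem 3.1 and put $\pi=\sum_i\lambda_i\pi_i$. ■

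**3. Uniformly weak sharp minimum**

The convexity assumed below is part of the definition of a uniformly weak sharp minimum [8, Definition 4.4].

**Corollary 4.3** *In the classical problem, let $f,g,c$ be $C^1$ and let $g(x,\cdot)$ and $U(x)$ be convex. Assume (E) with $q=1$ and (Q) for $r=g-V$. Then there exist $\mu>0$, $s$, and finitely many $y_i\in S(x^*)$, $\pi_i$, $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, satisfying (8) and*

$$\begin{aligned}
0&=\nabla_xf(w^*)+\nabla_xc(w^*)^\top s+\mu\sum_i\lambda_i\{\nabla_xg(w^*)-\nabla_xg(x^*,y_i)-\nabla_xc(x^*,y_i)^\top\pi_i\},\\
0&=\nabla_yf(w^*)+\nabla_yc(w^*)^\top s+\mu\nabla_yg(w^*),\\
0&=\nabla_yg(x^*,y_i)+\nabla_yc(x^*,y_i)^\top\pi_i.
\end{aligned}$$

*The same holds without convexity if (C) is assumed.*

**Proof.** These are (6) and (7) for $\varphi=g(x,y)-g(x,z)$, so only (C) needs checking. The maximizers in (1) are the points of $S(x)$. It therefore suffices to show that $d_S\le1$ on $\mathrm{Gr}U$ near $w^*$.

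Suppose that $w_k=(x_k,y_k)\to w^*$ in $\mathrm{Gr}U$ with $d_S(w_k)>1$. Let $z_k\in U(x_k)$ be the point at distance 1 from $y_k$ on the segment to a nearest point of $S(x_k)$. Convexity and (2) give

$$g(x_k,z_k)\le g(w_k)-\frac{r(w_k)}{d_S(w_k)}\le g(w_k)-\frac1\delta.$$

A cluster point $z$ of $(z_k)$ lies in $U(x^*)$ and satisfies $g(x^*,z)<g(w^*)$. This contradicts $y^*\in S(x^*)$. ■

## 5 An example

Condition (C) is not written in [8, Theorem 5.2]. The following example shows that it cannot be dropped from that theorem or from Corollary 4.1, even when $U(x)$ is convex.

**Example 5.1** Let $X=[-1,1]$, $Y=R$ and

$$f(x,y)=x+y^2,\qquad F(x,y)=x^2(1-xy)^2,\qquad c(x,y)=-1-x^4y.$$

For $x=0$ we have $U(0)=S(0)=R$ and $G_0=d_S=0$. For $x\ne0$,

$$U(x)=[-x^{-4},\infty),\qquad S(x)=\{x^{-1},-x^{-4}\},\qquad G_0(x,y)=\frac{(1-xy)^2(1+x^4y)}{x^2}.$$

Every feasible point with $x\ne0$ has $|y|\ge1$, so $w^*=(0,0)$ is a global solution. The objective is coercive on $X\times Y$, as [8] requires.

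Since $d_S(x,y)\le|1-xy|/|x|$ for $x\neq0$, we have $d_S\le G_0$ on a neighborhood of $w^*$. Thus (E) holds with $q=1$. Since $c(0,\cdot)\equiv-1$, condition (Q) holds, and (8) forces $s=\pi_i=0$. Finally $\nabla F(0,0)=0$, so the first equation of Corollary 4.1 would read $0=1$.
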